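\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sample-wise Backpropagation for Neural SDEs as a Langevin Dynamics:\\ the Critical Learning Rate and Convergence without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
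The error estimates for $K$ steps of sample-wise backpropagation on an $N$-layer neural stochastic differential equation require strong convexity. They also contain a term $N/K$, which comes from the variance of the sample-wise $Z$ term. We show that this variance can take the place of convexity. With a learning rate of order $1/N$, training converges as $N\to\infty$ to a reflected McKean--Vlasov diffusion of relaxed controls, in which the layers are the particles and the $Z$ term supplies their noise. Suppose that each parameter drives its own noise channel. Then $O(N)$ steps, from any initialization and at fixed width, enforce Pontryagin's global minimum condition to any prescribed accuracy. This holds for a learning rate normalized by the second moment of the gradient and, for squared loss with output noise, for the unchanged algorithm. We deduce global near-optimality for three classes of nonconvex problems, including stochastic control by feedback networks of fixed size. Finally, we prove that no deterministic learning-rate schedule removes the term $N/K$.
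\end{abstract}

\noindent\textbf{Keywords:} Neural stochastic differential equation; Stochastic gradient descent; Relaxed control; Mean-field Langevin dynamics; Nonconvex optimization.

\section{Introduction}

A neural stochastic differential equation (Neural SDE) is a residual network whose layers add Gaussian noise of trainable size. Such networks are used to quantify uncertainty and to improve robustness \cite{Kong,Liu}. Training one is a stochastic optimal control problem with a controlled diffusion, and the gradient is expressed through the solution $(Y,Z)$ of a backward SDE. Sample-wise backpropagation \cite{ABCZ} solves that equation along one simulated path and feeds the result to stochastic gradient descent (SGD).

For a strongly convex cost, Archibald, Bao, Cao and Sun \cite{ABCS} bounded the mean-square error of the parameters by $C(N/K+1/N)$, where $N$ is the depth and $K$ the number of steps. They also studied stationarity at fixed depth without convexity. Sheng, Song, Peng and Dong \cite{SSPD} introduced a high-order backward scheme and obtained $C(N/K+1/N^2)$, so that $K\sim N^3$ steps give first-order accuracy. They identify the information lost in the sample-wise $Z$ as a principal obstacle. Sun and Bao \cite{SB} suppress its variance with batches of order $N$, and the same variance term appears for fractional noise \cite{HX}. In these works the ratio $N/K$ is an upper bound, and the guarantees of optimality rest on a convexity assumption that neural networks rarely satisfy.

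In this paper we determine what the algorithm does when $K$ is proportional to $N$, and we use the answer to dispense with convexity. The sample-wise $Z$ has variance of order $N$, but its fluctuations in different layers are almost uncorrelated. They therefore move each layer by an amount of order one while the network as a whole evolves deterministically. We prove three results.
\begin{enumerate}
\item For learning rates of order $1/N$, the algorithms of \cite{ABCS,SSPD} converge to an explicit reflected McKean--Vlasov diffusion (Theorem \ref{thm:limit}). Neither convexity nor ellipticity is needed.
\item Under a structural condition on the diffusion coefficient and for suitable learning rates, this limit dissipates a free energy. In $O(N)$ steps the layers come to minimize the Hamiltonian \emph{globally}, up to any prescribed error (Theorem \ref{thm:main}, the main result). Gradient descent only seeks its critical points. In Section \ref{sec:ex} this gives global near-optimality for problems with $2^N$ local minima, for regression with deep nonlinear networks, and for stochastic control with feedback networks.
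\item For every deterministic schedule, the number of steps must grow at least linearly in $N$. For an interior optimum and nondegenerate gradient noise, the relation $K\sim N^3$ of \cite{SSPD} cannot be improved (Theorem \ref{thm:lower}).
\end{enumerate}

Several ideas come from earlier work. Depth is known to play the role of width in residual networks \cite{Lu,Chizat25}. Large-network limits with dropout are found in \cite{CMY,MC}; they are transport or jump dynamics with a deterministic forward pass. A McKean--Vlasov diffusion for two-layer networks with large steps appears in \cite{DDFS}. In fixed dimension, Jia and Ouyang \cite{JO} obtain Langevin dynamics from the noise of a zeroth-order estimator. Langevin dynamics for relaxed controls, with added noise and an entropy penalty, is studied in \cite{JSS,SS}. Our free-energy argument uses the proximal Gibbs measures of \cite{NWS,Chizat22}, inverse-variance preconditioning as in \cite{MHB}, and the logarithmic potential for loss-proportional noise of \cite{Mori}. To our knowledge, it has not been shown before that backpropagation through a trainable diffusion generates such a dynamics across the layers of a network of fixed width.

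Section 2 describes the control problem and the algorithm. Section 3 contains the convergence analysis, and Section 4 applies it to examples.

\section{Sample-wise backpropagation at the critical learning rate}

\subsection{Neural SDE and relaxed optimal control}

Let $h=T/N<1$ and $t_n=nh$. The network is
\begin{equation}\label{net}
X_{n+1}=X_n+h\,b(X_n,u_n)+\sigma(u_n)\omega_n,\qquad n=0,\dots,N-1,
\end{equation}
where $X_n\in\R^p$, $u_n\in\cC\subset\R^m$, and $\omega_n=W_{t_{n+1}}-W_{t_n}$ for a $q$-dimensional Brownian motion $W$ independent of $X_0$. We identify $(u_n)$ with a step function. The continuous model and its cost are
\[
\mathrm dX_t=b(X_t,u_t)\dd t+\sigma(u_t)\dd W_t,\qquad J(u)=\E\Big[\int_0^Tr(X_t,u_t)\dd t+\Phi(X_T)\Big].
\]
A training label is treated as a coordinate of $X$ with no drift and no noise. The following assumption holds throughout.

\begin{assumption}\label{ass1}
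The set $\cC$ is a product of nondegenerate compact intervals, and $X_0$ has moments of all orders. The functions $b,\sigma,r,\Phi$ are $C^3$. They and their derivatives up to order three grow at most polynomially in $x$, uniformly in $u\in\cC$, and $b_x$ is bounded.
\end{assumption}

Constants $c,C>0$ do not depend on $N$ or on the control. For a random variable, $\xi=\cO(\delta)$ means that $\|\xi\|_{L^j}\le C_j\delta$ for every finite $j$. We write $a=\sigma\sigma^\top$, $\langle f,\nu\rangle=\int f\dd\nu$, and $\|\cdot\|_2$ for the norm of $L^2(0,T)$.

The trained parameters will oscillate from layer to layer, so we need relaxed controls. Let $\cM$ be the set of measures $\nu=\mathrm dt\,\nu_t(\mathrm du)$ on $[0,T]\times\cC$ in which each $\nu_t$ is a probability measure. An ordinary control $u$ is identified with $\nu_t=\delta_{u_t}$. We give $\cM$ the weak topology, metrized by the $1$-Wasserstein distance $\dist$. It is compact, and step controls are dense in it. We also use the stronger metric
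\[
d(\nu,\nu')^2=\int_0^T\mathcal W_2(\nu_t,\nu_t')^2\dd t,
\]
where $\mathcal W_2$ is the $2$-Wasserstein distance. For ordinary controls, $d(u,u')=\|u-u'\|_2$.

A bar denotes integration against $\nu_t$. The relaxed state and cost are
\[
\mathrm dX_t=\bar b(t,X_t)\dd t+\bar a(t)^{1/2}\dd W_t,\qquad J(\nu)=\E\Big[\int_0^T\bar r(t,X_t)\dd t+\Phi(X_T)\Big],
\]
where $W$ is now $p$-dimensional. For an ordinary control this gives the same law of $X$ and the same cost as before.

\subsection{The Hamiltonian and the minimum principle}

The gradient $Y_t$ and Hessian $P_t$ of the remaining pathwise cost with respect to $X_t$ solve
\begin{equation}\label{adj}
\begin{aligned}
-\dot Y&=\bar b_x^\top Y+\bar r_x,&Y_T&=\Phi_x(X_T),\\
-\dot P&=\bar b_x^\top P+P\bar b_x+\textstyle\sum_jY^j\bar b^j_{xx}+\bar r_{xx},&P_T&=\Phi_{xx}(X_T).
\end{aligned}
\end{equation}
These are ordinary differential equations along each path; their solutions are not adapted. Define
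\begin{align*}
H^\nu(t,u)&=\E\big[b(X_t,u)\cdot Y_t+\tfrac12a(u):P_t+r(X_t,u)\big],\\
A^\nu_{ij}(t,u)&=\chi\,\E\big[Y_t^\top\sigma_{u_i}(u)\sigma_{u_j}(u)^\top Y_t\big].
\end{align*}
The constant $\chi\in\{1,4\}$ depends on the backward scheme and is specified in Proposition \ref{prop:scheme}. We write $\nabla H$ for the gradient in $u$. Let $V^\nu(t,x)$ be the expected remaining cost from $(t,x)$, and put
\[
\mathcal H^\nu(t,x,u)=b(x,u)\cdot V^\nu_x(t,x)+\tfrac12a(u):V_{xx}^\nu(t,x)+r(x,u).
\]

\begin{lemma}\label{lem:stab}
The functions $J,H,\nabla H,A,A^{1/2}$ are bounded, Lipschitz in $u$, Lipschitz in $\nu$ for $d$, and $\frac12$-H\"older in $t$. They are jointly continuous on $[0,T]\times\cC\times\cM$. Moreover $H^\nu(t,u)=\E\mathcal H^\nu(t,X^\nu_t,u)$, and
\begin{gather}
J(\nu')-J(\nu)=\int_0^T\!\!\int_{\cC}\E\,\mathcal H^\nu(t,X_t^{\nu'},u)\,(\nu_t'-\nu_t)(\mathrm du)\dd t,\label{perf}\\
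|J(\nu')-J(\nu)-\langle H^\nu,\nu'-\nu\rangle|\le Cd(\nu,\nu')^2.\label{taylor}
\end{gather}
\end{lemma}

\begin{proof}
Since $b_x$ is bounded, Gronwall's inequality gives $\sup_t(|X_t|+|Y_t|+|P_t|)=\cO(1)$. Increments of these processes between $t$ and $t'$ are then $\cO(|t-t'|^{1/2})$.

We use the inequality of Araki and Yamagami \cite{AY} for Hilbert--Schmidt operators:
\begin{equation}\label{AY}
\|(R^*R)^{1/2}-(R'^*R')^{1/2}\|_{\rm HS}\le\sqrt2\,\|R-R'\|_{\rm HS}.
\end{equation}
Apply it to $x\mapsto\sigma(u)^\top x$ and $x\mapsto\sigma(u')^\top x$, viewed as maps from $\R^p$ into $L^2$ of an optimal coupling of $\nu_t$ and $\nu'_t$. This gives $|\bar a(t)^{1/2}-\bar a'(t)^{1/2}|\le C\mathcal W_2(\nu_t,\nu_t')$. The other averaged coefficients satisfy the same bound with a polynomial factor in $x$. The Burkholder, H\"older and Gronwall inequalities, applied successively to $X$, $Y$ and $P$, yield
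\[
\sup_t\big|(X,Y,P)^\nu_t-(X,Y,P)_t^{\nu'}\big|=\cO(d(\nu,\nu')).
\]
The bounds for $J,H,\nabla H,A$ follow. For $A^{1/2}$, apply \eqref{AY} to the map $\R^m\to L^2(\Omega;\R^q)$ that sends the $i$th basis vector to $\sqrt\chi\,\sigma_{u_i}^\top Y_t$.

Let $\nu^j\to\nu$ weakly. The Gaussian processes $\int_0^\cdot(\bar a^j)^{1/2}\dd W$ are tight and their covariances converge. We may therefore realize them, independently of $X_0$, so that they converge uniformly almost surely. For any continuous $f$ on $[0,T]\times\cC$, we have $\int_{[0,t]\times\cC}f\dd(\nu^j-\nu)\to0$ uniformly in $t$. Take $f=b(X^\nu_t,u)$. The pathwise Gronwall inequality gives $X^{\nu^j}\to X^\nu$ uniformly. The same argument applies to both equations in \eqref{adj}. Uniform integrability now proves joint continuity.

The noise is additive, so the flow can be differentiated pathwise three times in its initial point. Thus $V^\nu$ is $C^3$ in $x$, with derivatives of polynomial growth uniformly in $\nu$. It satisfies the Kolmogorov equation $\partial_tV^\nu=-\int\mathcal H^\nu\dd\nu_t$ in integrated form. The Markov property gives $\E[Y_t|X_t]=V_x^\nu(t,X_t)$ and $\E[P_t|X_t]=V^\nu_{xx}(t,X_t)$, which proves the formula for $H$. It\^o's formula for $V^\nu(t,X_t^{\nu'})$ gives \eqref{perf}. Finally,
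\[
u\mapsto\E\big[\mathcal H^\nu(t,X_t^{\nu'},u)-\mathcal H^\nu(t,X_t^\nu,u)\big]
\]
has Lipschitz constant at most $Cd(\nu,\nu')$. This gives \eqref{taylor}.
\end{proof}

By continuity and density, $J^*:=\min_{\cM}J$ is the infimum of $J$ over ordinary controls. By \eqref{perf},
\begin{equation}\label{flat}
\frac{\mathrm d}{\mathrm d\lambda}\Big|_{\lambda=0^+}J\big(\nu+\lambda(\nu'-\nu)\big)=\langle H^\nu,\nu'-\nu\rangle\ge-\cG(\nu),
\end{equation}
where
\[
\cG(\nu):=\int_0^T\Big(\int H^\nu(t,u)\,\nu_t(\mathrm du)-\min_{u\in\cC}H^\nu(t,u)\Big)\dd t
\]
is the \emph{Pontryagin gap}. It is continuous and nonnegative on $\cM$, and it vanishes at every minimizer of $J$. The equation $\cG=0$ is Peng's form of Pontryagin's principle \cite{Peng} for deterministic controls. It says that almost every layer minimizes the Hamiltonian over all of $\cC$. Put
\[
J_\varepsilon=\max\{J(\nu):\nu\in\cM,\ \cG(\nu)\le\varepsilon\}.
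\]
By compactness $J_\varepsilon\downarrow J_0$ as $\varepsilon\downarrow0$. We have $J_0=J^*$ exactly when Pontryagin's principle is sufficient for optimality in $\cM$.

\subsection{Temporal discretization and stochastic gradient descent}

Along one path of \eqref{net}, put $\hat Y_N=\Phi_x(X_N)$ and $\hat f_n=b_x(X_n,u_n)^\top\hat Y_n+r_x(X_n,u_n)$. The Euler scheme of \cite{ABCS} and the high-order scheme of \cite{SSPD} are, respectively,
\begin{align}
\hat Y_n&=\hat Y_{n+1}+h\hat f_{n+1},&\hat Z_n&=h^{-1}\hat Y_{n+1}\omega_n^\top,\label{euler}\\
\hat Y_n&=\hat Y_{n+1}+\tfrac h2(\hat f_n+\hat f_{n+1}),&\hat Z_n&=2h^{-1}(\hat Y_{n+1}+h\hat f_{n+1})\tilde\omega_n^\top.\label{high}
\end{align}
Here $\tilde\omega_n=\int_{t_n}^{t_{n+1}}(2-3(t-t_n)/h)\dd W_t$, and we assume $h\|b_x\|_\infty\le1$. The auxiliary value $u_N\in\cC$ may be chosen in any way before the path is drawn; all estimates are uniform in this choice. The sample-wise gradient has components
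\begin{equation}\label{grad}
g_{n,i}=b_{u_i}(X_n,u_n)\cdot\hat Y_n+\sigma_{u_i}(u_n):\hat Z_n+r_{u_i}(X_n,u_n).
\end{equation}
Let $\Psi:[0,\infty)^2\to[0,\infty)$ be bounded and Lipschitz, and let $\Pi_i$ be the projection onto the $i$th side of $\cC$. We study the iteration
\begin{equation}\label{sgd}
\begin{aligned}
u^{k+1}_{n,i}&=\Pi_i\big(u^k_{n,i}-h\Psi(kh,v^k_{n,i})\,g^k_{n,i}\big),\\
v^{k+1}_{n,i}&=(1-\sqrt h)\,v^k_{n,i}+\sqrt h\cdot h(g_{n,i}^k)^2 .
\end{aligned}
\end{equation}
If $\Psi$ does not depend on $v$, this is exactly the algorithm of \cite{ABCS} or \cite{SSPD} with learning rate $\eta_k=h\Psi(kh)$. Dependence on $v$ allows learning rates of RMSprop type.

\begin{algorithm}[ht]
\caption{Sample-wise backpropagation at the critical learning rate}\label{alg}
\begin{algorithmic}[1]
\State Choose $N$, $K$, $\Psi$ and any $u^0\in\cC^N$. Set $v^0=0$.
\For{$k=0,\dots,K-1$}
\State Draw a new data point and Brownian path, and compute \eqref{net} with parameters $u^k$.
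\State Compute $g^k$ from \eqref{grad}, using \eqref{euler} or \eqref{high}.
\State Update $(u^k,v^k)$ by \eqref{sgd}.
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\cF_k$ for the information available before step $k$, and $\E^k=\E[\,\cdot\,|\cF_k]$. The letter $t$ always denotes depth, and $s=kh$ denotes training time.

\section{Convergence analysis}

\subsection{Moments of the sample-wise gradient}

Fix $u\in\cC^N$. Let $Y_n$ and $P_n$ be the gradient and Hessian of $\Phi(X_N)+h\sum_{j=n}^{N-1}r(X_j,u_j)$ with respect to $X_n$, with the noise held fixed. With coefficients evaluated at $(X_n,u_n)$,
\begin{align*}
Y_n&=(I+hb_x)^\top Y_{n+1}+hr_x,\\
P_n&=(I+hb_x)^\top P_{n+1}(I+hb_x)+h\big(\textstyle\sum_jY_{n+1}^jb_{xx}^j+r_{xx}\big).
\end{align*}
Drive the continuous model by $\sigma(u_t)\dd W_t$. The control is constant on each step, so Gronwall's inequality gives
\begin{equation}\label{strong}
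(X_n,Y_n,P_n)=(X_{t_n},Y_{t_n},P_{t_n})+\cO(\sqrt h),
\end{equation}
with no regularity of $u_n$ in $n$. In particular, the expected loss of the network \eqref{net} is $J(u)+O(\sqrt h)$, uniformly in $u$.

\begin{proposition}\label{prop:scheme}
For both schemes,
\begin{equation}\label{gform}
g_{n,i}=b_{u_i}\cdot Y_{n+1}+r_{u_i}+h^{-1/2}\,Y_{n+1}\cdot\sigma_{u_i}\xi_n+\cO(\sqrt h),\qquad \xi_n=\frac{\omega_n+\sqrt{\chi-1}\,\omega_n'}{\sqrt h},
\end{equation}
where $(\omega'_n)$ is a copy of $(\omega_n)$ independent of $(X_0,(\omega_n))$. Here $\chi=1$ for \eqref{euler} and $\chi=4$ for \eqref{high}.
\end{proposition}

\begin{proof}
Gronwall's inequality gives $\hat Y_n,\hat f_n=\cO(1)$, so $\hat Y_{n+1}-\hat Y_n=\cO(h)$. Sum either recursion from $n$ to $N$. The result differs from $\hat Y_N+h\sum_{j=n}^{N-1}\hat f_j$ only by two endpoint terms. Hence
\[
\hat Y_n=\Phi_x(X_N)+h\sum_{j=n}^{N-1}\big(b_x(X_j,u_j)^\top\hat Y_{j+1}+r_x(X_j,u_j)\big)+\cO(h),
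\]
and Gronwall's inequality gives $\hat Y_n=Y_n+\cO(h)$. This proves the claim for \eqref{euler}. For \eqref{high}, note also that
\[
2\tilde\omega_n-\omega_n=3\int_{t_n}^{t_{n+1}}\big(1-2(t-t_n)/h\big)\dd W_t.
\]
This Gaussian vector has covariance $3hI$ and is uncorrelated with every $\omega_j$.
\end{proof}

\begin{lemma}\label{lem:mom}
Uniformly in $u$ and $0\le n,l<N$, we have $g_n=\cO(h^{-1/2})$ and
\[
|\E g_n-\nabla H^u(t_n,u_n)|\le C\sqrt h,\qquad\big|h\,\E[g_ng_l^\top]-\mathbf 1_{n=l}A^u(t_n,u_n)\big|\le C\sqrt h .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{gform}. The derivative of $Y_{n+1}$ in $\omega_n$ is $P_{n+1}\sigma(u_n)$. Gaussian integration by parts gives
\[
h^{-1/2}\,\E[Y_{n+1}\cdot\sigma_{u_i}\xi_n]=\operatorname{tr}\big(\sigma_{u_i}^\top\E[P_{n+1}]\sigma\big)=\tfrac12a_{u_i}:\E P_{n+1}.
\]
Together with \eqref{strong}, this proves the estimate of the mean.

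Let $Y^\circ$ be the adjoint computed after setting $\omega_n$ and $\omega_l$ to zero. The forward path changes by at most $C(|\omega_n|+|\omega_l|)$, so $Y_j^\circ=Y_j+\cO(\sqrt h)$ for all $j$. Therefore
\[
\sqrt h\,g_{j,i}=Y^\circ_{j+1}\cdot\sigma_{u_i}(u_j)\xi_j+\cO(\sqrt h),\qquad j\in\{n,l\}.
\]
The pair $(\xi_n,\xi_l)$ is independent of $Y^\circ$, and $\E[\xi_n\xi_l^\top]=\chi\mathbf 1_{n=l}I$. Multiply the two expansions, take expectations and use \eqref{strong}.
\end{proof}

\subsection{The infinite-depth limit of training}

Let $\cS$ be the Skorokhod map for normal reflection in $\cC$. It acts on each coordinate separately and is Lipschitz for the supremum norm on c\`adl\`ag paths \cite{KLRS}. On a step path it adds each jump and then projects onto $\cC$. Put
\[
D^\nu(s,t,u)=\operatorname{diag}\big(\Psi(s,A^\nu_{ii}(t,u))\big)_{i\le m}.
\]
Given $\nu^0\in\cM$, let $(\mathbf t,U_0)$ have law $\nu^0/T$, and let $B$ be an independent $m$-dimensional Brownian motion. The limit equation is
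\begin{equation}\label{MV}
\begin{gathered}
\mathrm dz_s=-D\nabla H\dd s+DA^{1/2}\dd B_s,\qquad z_0=U_0,\\
U=\cS z,\qquad\nu^s=T\operatorname{Law}(\mathbf t,U_s),
\end{gathered}
\end{equation}
with all coefficients evaluated at $(s,\mathbf t,U_s,\nu^s)$. Thus $U_s$ is the parameter of a randomly chosen layer at training time $s$.

For two processes with the same $\mathbf t$ we have $d(\nu^s,\nu'^s)^2\le T\E|U_s-U_s'|^2$. Lemma \ref{lem:stab} and the Lipschitz property of $\cS$ show that their images $\tilde U,\tilde U'$ under the Picard map satisfy
\[
\E\sup_{\varsigma\le s}|\tilde U_\varsigma-\tilde U'_\varsigma|^2\le C_S\int_0^s\E|U_\varsigma-U_\varsigma'|^2\dd\varsigma,\qquad s\le S.
\]
So \eqref{MV} has a unique solution on any filtered space carrying $(\mathbf t,U_0,B)$. It is the limit of the Picard iterates, and hence its law is unique too.

\begin{theorem}\label{thm:limit}
Run \eqref{sgd} from deterministic data such that $u^0\to\nu^0$ in $\cM$ as $N\to\infty$, $v^0\ge0$, and $N^{-1}\sum_n|v_n^0|$ is bounded. Then, for every $S<\infty$,
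\[
\sup_{s\le S}\dist\big(u^{\lfloor s/h\rfloor},\nu^s\big)\longrightarrow0\quad\text{in probability}.
\]
Consequently $J(u^{\lfloor s/h\rfloor})\to J(\nu^s)$ and $\cG(u^{\lfloor s/h\rfloor})\to\cG(\nu^s)$, uniformly on $[0,S]$, in $L^1$.
\end{theorem}

\begin{proof}
We use the martingale method for particle systems \cite{Sznitman}. Constants may depend on $S$ and $\Psi$.

\emph{Step 1: tightness.} Let $D_n^k=\operatorname{diag}(\Psi(kh,v_{n,i}^k))$, which is $\cF_k$-measurable. Put
\[
z_n^k=u_n^0-h\sum_{j<k}D_n^jg_n^j,
\]
and let $z_n(s)$ be the linear interpolation with $z_n(kh)=z_n^k$. By Lemma \ref{lem:mom}, each increment has conditional mean $O(h)$ and conditional fourth moment $O(h^2)$. Burkholder's inequality gives
\begin{equation}\label{kolm}
\E\sup_{s\le\varsigma\le s'}|z_n(\varsigma)-z_n(s)|^4\le C|s'-s|^2.
\end{equation}
Also $\E\max_{k\le S/h}|z_n^{k+1}-z_n^k|^4\le Ch$. The path $u_n^{\lfloor s/h\rfloor}$ is the image of $z_n^{\lfloor s/h\rfloor}$ under $\cS$, and the same holds after restarting at any step. Hence
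\begin{equation}\label{incr}
\E\sup_{s\le S}|u_n^{\lfloor s/h\rfloor}-\cS z_n(s)|^4\le Ch,\qquad\E|u_n^k-u_n^j|^2\le Ch|k-j|.
\end{equation}
Let $\mathcal Q$ be the closed set of probability measures on $[0,T]\times C([0,S];\R^m)$ whose first marginal is uniform and whose paths start in $\cC$. Define
\[
Q^N=\frac1T\sum_n\mathbf 1_{[t_n,t_{n+1})}(t)\dd t\otimes\delta_{z_n}\in\mathcal Q.
\]
By \eqref{kolm} the mean measures $\E Q^N$ are tight. Therefore the laws of $Q^N$ are tight.

\emph{Step 2: the running second moment.} Write $A_n^k=A^{u^k}(t_n,u_n^k)$. By Lemma \ref{lem:mom}, $h(g^j_{n,i})^2$ is the sum of $A^j_{n,ii}$, a term $O(\sqrt h)$, and a martingale difference of bounded variance. By \eqref{incr} and Lemma \ref{lem:stab}, $\E|A_n^j-A_n^k|\le C\sqrt{h|k-j|}$. The weight of $h(g^j_{n,i})^2$ in $v^k_{n,i}$ is $p_j=\sqrt h(1-\sqrt h)^{k-1-j}$, and
\[
\sum_{j<k}p_j=1-(1-\sqrt h)^k,\qquad\sum_{j<k}p_j^2\le\sqrt h,\qquad\sum_{j<k}p_j\sqrt{h(k-j)}\le h^{1/4}.
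\]
It follows that
\begin{equation}\label{track}
\frac1N\sum_n\E|v^k_{n,i}-A^k_{n,ii}|\le C\big(h^{1/4}+(1-\sqrt h)^k\big).
\end{equation}

\emph{Step 3: the martingale problem.} For $Q\in\mathcal Q$, let $\nu^s[Q]$ be $T$ times the law of $(t,\cS z(s))$ under $Q$. By Skorokhod's representation theorem, $Q\mapsto(\nu^s[Q])_{s\le S}$ is continuous into $C([0,S];\cM)$. Fix $\psi\in C_c^\infty(\R^m)$, times $s_1<s_2\le S$, and a bounded continuous function $\zeta$ of $(t,z|_{[0,s_1]})$. Set
\[
\Xi(Q)=\int\zeta\Big[\psi(z(s_2))-\psi(z(s_1))-\int_{s_1}^{s_2}L_s\psi\dd s\Big]\dd Q,
\]
where
\[
L_s\psi=-D\nabla H\cdot\nabla\psi(z(s))+\tfrac12DAD:\nabla^2\psi(z(s))
\]
and the coefficients are evaluated at $(s,t,\cS z(s),\nu^s[Q])$. By Lemma \ref{lem:stab} they are uniformly continuous, so $\Xi$ is bounded and continuous. We claim that $\E|\Xi(Q^N)|\to0$.

Put $\Delta_n^k=\psi(z_n^{k+1})-\psi(z_n^k)$. Taylor's formula and Lemma \ref{lem:mom} give
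\[
\E^k\Delta_n^k=h\Big[-D_n^k\nabla H^{u^k}(t_n,u_n^k)\cdot\nabla\psi(z_n^k)+\tfrac12D_n^kA_n^kD_n^k:\nabla^2\psi(z_n^k)\Big]+O(h^{3/2}).
\]
Compare the bracket with $L_s\psi$ for $Q=Q^N$, $z=z_n$, $s\in[kh,(k+1)h)$ and $t\in[t_n,t_{n+1})$. By \eqref{incr}, \eqref{track} and Lemma \ref{lem:stab}, the mean absolute difference, averaged over $n$, is at most $C(h^{1/4}+(1-\sqrt h)^k)$. Multiplying by $h$ and summing over $k$ gives $O(h^{1/4})$.

Let $k_1=\lceil s_1/h\rceil$ and $k_2=\lfloor s_2/h\rfloor$. Up to an error $O(h^{1/4})$ in $L^1$, we have shown that $\Xi(Q^N)$ equals
\begin{equation}\label{mart}
\sum_{k=k_1}^{k_2-1}\frac1N\sum_n\zeta_nM_n^k,\qquad M_n^k=\Delta_n^k-\E^k\Delta_n^k.
\end{equation}
Here $\zeta_n$ is the average of $\zeta(t,z_n)$ over $[t_n,t_{n+1})$, and it is $\cF_{k_1}$-measurable. Now $M_n^k=-h\nabla\psi(z_n^k)\cdot D_n^kg_n^k$ up to a term of conditional $L^2$ norm $O(h)$. The covariance estimate of Lemma \ref{lem:mom} gives
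\[
|\E^k[M_n^kM_l^k]|\le Ch\,(\mathbf 1_{n=l}+\sqrt h).
\]
By orthogonality in $k$, the second moment of \eqref{mart} is at most $C(N^{-1}+\sqrt h)$. This proves the claim.

\emph{Step 4: identification.} Let $Q$ be a subsequential limit in law of $Q^N$. Almost surely $\nu^0[Q]=\nu^0$, and $\Xi(Q)=0$ for a countable determining family of $(\psi,s_1,s_2,\zeta)$. So $Q$ solves the martingale problem of \eqref{MV}, and is the law of a weak solution \cite[Section 5.4]{KS}. That law is unique. Thus $Q^N$ converges to it in probability. The continuity of $Q\mapsto(\nu^s[Q])_s$ and \eqref{incr} give the first assertion. The second follows because $J$ and $\cG$ are continuous on the compact set $\cM$.
\end{proof}

\begin{remark}
By Proposition \ref{prop:scheme}, the leading term of the high-order $Z$ is that of the Euler $Z$ plus a conditionally independent noise with three times its variance. The generator of \eqref{MV} for \eqref{high} with $\Psi\equiv\gamma$ is one quarter of the generator for \eqref{euler} with $\Psi\equiv4\gamma$. In this regime, the high-order scheme follows the same trajectory as the Euler scheme in four times as many steps.
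\end{remark}

\subsection{Convergence without convexity}

We now require that each parameter drive its own noise channel.

\begin{assumption}\label{ass2}
There are positive $C^1$ functions $w_i$ and constant matrices $\Sigma_i$ such that
\[
\sigma_{u_i}(u)\sigma_{u_j}(u)^\top=\mathbf 1_{i=j}\,w_i(u_i)\Sigma_i,\qquad u\in\cC.
\]
Moreover $\lambda_i(t,\nu):=\chi\E[Y_t^\top\Sigma_iY_t]>0$ for all $i$, $t$ and $\nu$.
\end{assumption}

Then $A=\operatorname{diag}(\lambda_iw_i)$. By compactness, $A_{ii}\ge\underline A$ for some $\underline A>0$.

\begin{remark}\label{rem:nondeg}
The first condition holds for $\sigma(u)=(\sigma_0,u_1\sigma_1,\dots,u_m\sigma_m)$ with constant blocks $\sigma_i$. In the scalar setting of \cite{SSPD} it says only that $\sigma'$ does not vanish.

The second condition holds if $a$ and the $\Sigma_i$ are positive definite and $\Phi$ is not affine. Indeed, $Y_t$ is a continuous functional of the path $X$, whose law given $X_0$ has full support. If $Y_t=0$ almost surely, this functional vanishes on all paths from some initial point. For $t=T$ this gives $\Phi_x=0$. For $t<T$, alter a fixed path on $[T-\delta,T]$ so that it ends at an arbitrary $x$, and let $\delta\to0$. The fundamental matrix of the equation for $Y$ is invertible, so $\Phi_x(x)$ does not depend on $x$. In a labelled problem, the same argument applies conditionally on the label.
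\end{remark}

For $0<\tau\le\frac12$ we consider two learning rates.
\begin{itemize}
\item[(N)] \emph{Normalized rate.} Take $\Psi(s,v)=2\tau/\max(v,\underline v)$ with a fixed $\underline v\in(0,\underline A]$. This is RMSprop without the square root. Nothing further is assumed, and we put $\varphi\equiv1$.
\item[(C)] \emph{Constant rate.} Take $\Psi\equiv2\tau$. This is the unchanged algorithm with $\eta_k=2\tau T/N$. Here we also assume that $w_i\equiv1$ and $\lambda_i(t,\nu)=\varphi(J(\nu))$ for a positive continuous function $\varphi$. This holds for squared loss with output noise (Example \ref{ex:reg}).
\end{itemize}
In the rest of this subsection, constants are independent of $\tau$ and $\nu^0$.

Let $\pi$ be the probability measure on $\cC$ with density proportional to $\prod_iw_i(u_i)$; we use the same letter for its density. Let $\Lambda$ be a primitive of $1/\varphi$, and define the free energy
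\[
F(\nu)=\Lambda(J(\nu))+\tau\mathcal E(\nu),\qquad\mathcal E(\nu)=\int_0^T\KL(\nu_t|\pi)\dd t.
\]
Along a solution of \eqref{MV}, define the temperature $\theta_s=\tau\varphi(J(\nu^s))$, the Gibbs probability measures $\mu_t^s$, and the quantity $\mathcal R$ by
\[
\mu_t^s(\mathrm du)\propto e^{-H^{\nu^s}(t,u)/\theta_s}\pi(\mathrm du),\qquad\mathcal R(s)=\tau\int_0^T\KL(\nu_t^s|\mu_t^s)\dd t.
\]

\begin{lemma}\label{lem:diss}
Under Assumption \ref{ass2} and either (N) or (C), we have $F(\nu^1)\le C$. The function $F(\nu^s)$ is locally absolutely continuous on $[1,\infty)$, and
\[
\frac{\mathrm d}{\mathrm ds}F(\nu^s)\le-e^{-C/\tau}\,\mathcal R(s)\quad\text{for almost every }s\ge1.
\]
\end{lemma}

\begin{proof}
Under either rule the diagonal entries $D_i$ of $D$ satisfy $D_iA_{ii}=2\theta_s$. Hence $D_i\pi$ does not depend on $u_i$. Both $D_i$ and $\theta_s$ lie in $[c\tau,C\tau]$. Given $\mathbf t=t$, the process $U$ is a normally reflected diffusion with generator $\sum_iD_i(\theta_s\partial_i^2-\partial_iH\,\partial_i)$.

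\emph{Step 1: the density.} Reflect $\cC$ in its faces to obtain a torus made of $2^m$ copies, and symmetrize $\nu_t^s$. Extend the diffusion coefficients evenly. Extend the $i$th drift component oddly in $u_i$ and evenly in the other variables, with value zero on the faces normal to $u_i$. The symmetrization of a smooth periodic test function has zero normal derivative on $\partial\cC$. So It\^o's formula shows that the symmetrized measures solve the Fokker--Planck equation on the torus.

This equation has bounded drift and a uniformly elliptic diffusion matrix that is Lipschitz in $u$. For $s>0$, any probability solution of such an equation has a continuous, strictly positive density whose spatial gradient is locally square integrable in $(s,u)$ \cite[Section 6.4 and Chapter 8]{BKRS}. Write $\nu_t^s=f\pi$. Since $\partial_i(D_i\pi f)=D_i\pi\,\partial_if$, the equation reads
\begin{equation}\label{cont}
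\partial_s\nu_t^s+\operatorname{div}(\mathbf v\nu_t^s)=0,\qquad\mathbf v_i=-D_i(\partial_iH+\theta_s\partial_i\log f)=-D_i\theta_s\,\partial_i\log\frac{\mathrm d\nu_t^s}{\mathrm d\mu_t^s}.
\end{equation}
It holds against all test functions in $H^1(\cC)$, by even extension. Locally in $s>0$, the function $f$ lies in $L^2(H^1)$ and is bounded above and away from zero, and $\partial_sf\in L^2((H^1)^*)$. This justifies testing with $f$ and with $\log f$.

\emph{Step 2: entropy at time one.} Let $y=\int f^2\dd\pi$. Equation \eqref{cont} and Young's inequality give
\[
y'\le-c\tau^2\int|\nabla f|^2\dd\pi+Cy.
\]
As $\int f\dd\pi=1$, Nash's inequality on the box states that $y^{1+2/m}\le C(\int|\nabla f|^2\dd\pi+y)$. Hence $(y^{-2/m})'\ge c\tau^2-Cy^{-2/m}$ for $s>0$, and so $y(1)\le C\tau^{-m}$. Jensen's inequality gives $\KL(\nu_t^1|\pi)\le\log(C\tau^{-m})$, uniformly in $t$. Thus $F(\nu^1)\le C$.

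\emph{Step 3: the chain rule.} Testing \eqref{cont} with $\log f$ gives
\begin{equation}\label{ent}
\frac{\mathrm d}{\mathrm ds}\KL(\nu_t^s|\pi)=\int\nabla\log f\cdot\mathbf v\dd\nu_t^s\le-c\tau^2\int|\nabla\log f|^2\dd\nu_t^s+C.
\end{equation}
So, for fixed $\tau$ and $S$, the integral $\int_1^S\int(|\nabla\log f|^2+|\mathbf v|^2)\dd\nu_t^s\dd s$ is bounded uniformly in $t$. In particular, \eqref{ent} may be integrated in $t$. The $\mathcal W_2$-speed of a solution of a continuity equation is at most the $L^2$ norm of its velocity \cite[Theorem 8.3.1]{AGS}. Therefore, for $1\le s<s'$,
\[
d(\nu^s,\nu^{s'})^2\le(s'-s)\int_s^{s'}\langle|\mathbf v^\varsigma|^2,\nu^\varsigma\rangle\dd\varsigma.
\]
By \eqref{taylor} and \eqref{cont},
\[
J(\nu^{s'})-J(\nu^s)=\int_s^{s'}\langle\nabla H^{\nu^s}\cdot\mathbf v^\varsigma,\nu^\varsigma\rangle\dd\varsigma+O\big(d(\nu^s,\nu^{s'})^2\big).
\]
Sum over a partition and let its mesh tend to zero. The remainders vanish, and $\nabla H^{\nu^s}$ is uniformly continuous in $s$. So $J(\nu^s)$ is absolutely continuous with derivative $\langle\nabla H\cdot\mathbf v,\nu^s\rangle$. Combining this with \eqref{ent}, we obtain
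\[
\frac{\mathrm d}{\mathrm ds}F(\nu^s)=-\tau\theta_s\int_0^T\!\!\int\sum_iD_i\Big|\partial_i\log\frac{\mathrm d\nu_t^s}{\mathrm d\mu_t^s}\Big|^2\dd\nu_t^s\dd t.
\]

The uniform measure on a box satisfies a logarithmic Sobolev inequality. By the Holley--Stroock lemma, multiplying its density by $e^{\psi}$ and normalizing increases the constant by at most $e^{\sup\psi-\inf\psi}$ \cite[Chapter 5]{BGL}. Since $H$ is bounded,
\[
\KL(\nu_t^s|\mu_t^s)\le Ce^{C/\tau}\int\Big|\nabla\log\frac{\mathrm d\nu_t^s}{\mathrm d\mu_t^s}\Big|^2\dd\nu_t^s.
\]
The remaining constants and powers of $\tau\le\frac12$ are absorbed in the exponential.
\end{proof}

\begin{lemma}\label{lem:long}
Under the same hypotheses there is a constant $C_1$ such that, with $\varepsilon_1=C_1\tau\log(1/\tau)$ and $S_1=e^{C_1/\tau}$, every solution of \eqref{MV} satisfies
\[
\frac1{S_1}\int_0^{S_1}\cG(\nu^s)\dd s\le\varepsilon_1,\qquad J(\nu^{S_1})\le J_{\varepsilon_1}+\varepsilon_1.
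\]
\end{lemma}

\begin{proof}
Put $\tilde H=H-\min_uH$. The definition of $\mu_t^s$ gives
\[
\KL(\nu_t^s|\mu_t^s)=\KL(\nu_t^s|\pi)+\frac1{\theta_s}\int\tilde H\dd\nu_t^s+\log\int e^{-\tilde H/\theta_s}\dd\pi.
\]
The points of $\cC$ within distance $\tau$ of a minimizer of $H$ have $\pi$-mass at least $c\tau^m$, and $\tilde H\le C\tau$ there. So the last term is at least $-C\log(1/\tau)$. Multiplying by $\tau$ and integrating in $t$ yields
\begin{equation}\label{key}
c\,\cG(\nu^s)+\tau\mathcal E(\nu^s)\le\mathcal R(s)+C\tau\log(1/\tau).
\end{equation}
Since $F\ge-C$, Lemma \ref{lem:diss} gives $\int_1^\infty\mathcal R\dd s\le Ce^{C/\tau}$. For large $C_1$ this is at most $\tau(S_1-1)$, and $S_1\ge1/\tau$. Integrate \eqref{key} over $[1,S_1]$ and use the boundedness of $\cG$ on $[0,1]$. This proves the first inequality.

There is also a time $s_*\in[1,S_1]$ with $\mathcal R(s_*)\le\tau$. By \eqref{key}, both $\cG(\nu^{s_*})$ and $\tau\mathcal E(\nu^{s_*})$ are at most $C\tau\log(1/\tau)$. Since $\mathcal E\ge0$ and $F$ decreases,
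\[
\Lambda(J(\nu^{S_1}))\le F(\nu^{S_1})\le F(\nu^{s_*})\le\Lambda(J_{\varepsilon_1})+C\tau\log(1/\tau).
\]
The second inequality follows from $\Lambda'\ge c$, for $C_1$ large enough.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and run Algorithm \ref{alg} with rule (N) or (C). There is a constant $C$, depending only on the control problem, with the following property. For each $\tau\in(0,\frac12]$ there is $N_0$ such that, for all $N\ge N_0$, all $u^0\in\cC^N$ and all $K\ge e^{C/\tau}N$,
\[
\frac1K\sum_{k<K}\E\,\cG(u^k)\le\varepsilon,\qquad\E J(u^K)\le J_\varepsilon+\varepsilon,\qquad\text{where }\varepsilon=C\tau\log(1/\tau).
\]
In particular, if Pontryagin's principle is sufficient for optimality in $\cM$, then $O(N)$ steps reach the global infimum $J^*$ to any prescribed accuracy.
\end{theorem}

\begin{proof}
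Let $K_1=\lfloor S_1/h\rfloor$. Call a state $(u,v)$ \emph{good} if $N^{-1}\sum_n|v_n|\le1/\tau$. We claim that, for all large $N$, a run started from any good state satisfies
\begin{equation}\label{block}
\frac1{K_1}\sum_{k<K_1}\E\,\cG(u^k)\le2\varepsilon_1,\qquad\E J(u^{K_1})\le J_{\varepsilon_1}+2\varepsilon_1.
\end{equation}
Otherwise there are counterexamples with $N\to\infty$. By compactness, their initial controls converge in $\cM$ along a subsequence. Theorem \ref{thm:limit} and Lemma \ref{lem:long} then give a contradiction.

Now start from $v^0=0$. Lemma \ref{lem:mom} gives $\E|v_n^j|\le C$ for all $j$ and $n$. So $(u^j,v^j)$ is good with probability at least $1-C\tau$. Since $\Psi$ does not depend on $s$, the iterates after step $j$ form, conditionally on $\cF_j$, a new run started from $(u^j,v^j)$. As $J$ and $\cG$ are bounded, \eqref{block} holds for every block of $K_1$ consecutive steps, with an additional error $C\tau$.

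Let $K\ge K_1$. The block ending at $K$ gives the bound on $\E J(u^K)$. Covering $\{0,\dots,K-1\}$ by at most $2K/K_1$ blocks gives the bound on the average gap.
\end{proof}

\begin{remark}
The theorem has the following limitations. The number of steps per layer is exponential in $1/\tau$, as is usual for annealing, and $N_0$ is not explicit. Every parameter must enter $\sigma$. For the unchanged algorithm we prove the result only under (C); Example \ref{ex:fail} shows that Assumption \ref{ass2} alone is then not enough.
\end{remark}

\subsection{Lower bounds for every learning-rate schedule}

Consider the algorithms of \cite{ABCS,SSPD},
\[
u_{n,i}^{k+1}=\Pi_i(u_{n,i}^k-\eta_kg_{n,i}^k),
\]
with an arbitrary deterministic sequence $\eta_k\ge0$, which may depend on $N$ and $K$. Write $\bar g(u)$ for the mean of \eqref{grad}.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass1} hold, and suppose that $A_{ii}\ge\underline A>0$ for all $i$. Let $u^*\in\cC^N$ have all its values at distance at least $\delta>0$ from $\partial\cC$. For large $N$, with constants independent of the schedule and of $u^0$:
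\begin{enumerate}
\item[(a)] $\E\|u^K-u^*\|_2^2\ge c\,e^{-CK/N}\|u^0-u^*\|_2^2$ for all $K$.
\item[(b)] If $\|\bar g(u)\|_2\le L(\|u-u^*\|_2+h)$ for all $u\in\cC^N$, with $L$ independent of $N$, then
\[
\E\|u^K-u^*\|_2^2\ge c\min\Big\{\|u^0-u^*\|_2^2,\ \frac NK\Big\},\qquad1\le K\le N^3.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a smooth even $\psi:\R\to[0,1]$ that is positive away from $0$, equals $x^2$ near $0$, and equals $1$ for $|x|\ge\delta$. Then $\psi'^2\le C\psi$ and $\psi''\ge c-C\psi$. Put
\[
e_k=\frac1{Nm}\sum_{n,i}\E\,\psi(u_{n,i}^k-u_{n,i}^*),\qquad B_k=\E\|\bar g(u^k)\|_2^2\le C,\qquad\vartheta=\eta_k^2/h.
\]
Since $\cC$ is bounded, $e_k$ is comparable to $\E\|u^k-u^*\|_2^2$. The projection acts only where $\psi=1$ and does not change its value, so we may ignore it in each step. Fix $(n,i)$, and write $x=u^k_{n,i}-u^*_{n,i}$ and $g=g^k_{n,i}$. By Lemma \ref{lem:mom}, given $\cF_k$, the variable $\sqrt h\,g$ has variance at least $c$ and fourth moment at most $C$.

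Suppose first that $\vartheta\le\vartheta_0$, a small constant. Taylor's formula gives
\[
\E^k\psi(x-\eta_kg)\ge\psi(x)-\eta_k\psi'(x)\E^kg+\vartheta(c-C\psi(x))-C\vartheta^{3/2}.
\]
Absorb the last term, average, and use the Cauchy--Schwarz inequality. We obtain
\[
e_{k+1}\ge e_k-C\eta_k\sqrt{e_kB_k}+\frac{\eta_k^2}h(c-Ce_k).
\]
Put $c_0=c/(2C)$. If $e_k\le c_0$, minimizing over $\eta_k$ gives $e_{k+1}\ge e_k(1-ChB_k)$. If $e_k>c_0$, then $e_{k+1}\ge c_0/2$, provided $\vartheta_0$ is small enough.

Suppose next that $\vartheta>\vartheta_0$. For every real $y$, the moment bounds give
\[
\E^k(\sqrt h\,g-y)^2\ge c,\qquad\E^k(\sqrt h\,g-y)^4\le C\big(\E^k(\sqrt h\,g-y)^2\big)^2.
\]
Take $y=x/\sqrt\vartheta$. By the Paley--Zygmund inequality, $|x-\eta_kg|\ge c\sqrt{\vartheta_0}$ with conditional probability at least $c$. Hence $e_{k+1}\ge c$.

In all cases, for some $c_1>0$,
\[
e_{k+1}\ge\min\{c_1,\ e_k(1-ChB_k)\}.
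\]
Since $B_k\le C$ and $e_0\le1$, this proves (a). In (b) we may assume $e_0>0$. We have $B_k\le C(e_k+h^2)$, and so
\[
e_{k+1}^{-1}\le\max\{c_1^{-1},\ (1+Ch^3)e_k^{-1}+Ch\}.
\]
For $K\le N^3$, iteration gives $e_K^{-1}\le C(e_0^{-1}+Kh)$.
\end{proof}

\begin{remark}
Suppose that the optimal control is Lipschitz and interior, and let $u^*$ consist of its grid values. The hypothesis in (b) then follows from the Lipschitz and first-order consistency bounds for the gradient that are used in \cite{SSPD}. Starting at a fixed distance from the optimum, first-order accuracy of the iterates therefore requires $K\ge cN^3$, whatever the schedule.
\end{remark}

\section{Examples}\label{sec:ex}

The examples are analytical. In the first three we bound $J_\varepsilon$, which turns Theorem \ref{thm:main} into a global guarantee.

\begin{example}[Linear state, arbitrary dependence on the parameters]
Let $b(x,u)=b_1x+\beta(u)$ for a matrix $b_1$, and let $r(x,u)=r_1(x)+r_2(u)$, where $r_1$ and $\Phi$ are convex quadratic polynomials. No convexity is required of $\beta$, $\sigma$ or $r_2$. The mean and covariance of $X_t$ are affine in $\nu$, so $J$ is convex along mixtures. By \eqref{flat}, $J-J^*\le\cG$. Under Assumption \ref{ass2}, Theorem \ref{thm:main} gives $\E J(u^K)\le J^*+2\varepsilon$.

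For instance, take $T=1$, $\cC=[-1,1]$, $X_0\sim\mathcal N(0,1)$, and
\[
\mathrm dX_t=u_t\dd t+u_t\dd W_t,\qquad r=\tfrac12x^2+4(1-u^2),\qquad\Phi=\tfrac12x^2.
\]
Assumption \ref{ass2} holds because $Y_t=X_1+\int_t^1X_{t'}\dd t'$ has variance at least one. With $\bar x_t=\int_0^tu_{t'}\dd t'$,
\[
J(u)=\frac74+\frac12\bar x_1^2+\frac12\int_0^1\bar x_t^2\dd t+\int_0^1\Big(3+\frac t2\Big)(1-u_t^2)\dd t.
\]
The gradient is $\bar x_1+\int_t^1\bar x_{t'}\dd t'-(6+t)u_t$, and the sum of its first two terms is at most $3/2$ in absolute value. So each of the $2^N$ controls with values $\pm1$ is a strict local minimum on $\cC^N$. The infimum is $7/4$, and no ordinary control attains it.

Started from $u\equiv1$, projected gradient descent never moves and has cost $29/12$. From the same point, Algorithm \ref{alg} with rule (N) reaches expected cost at most $7/4+2\varepsilon$ in $O(N)$ steps.
\end{example}

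\begin{example}[Regression with the unchanged algorithm]\label{ex:reg}
Let $(\mathsf z,\Gamma)$ be an input and a real label, with moments of all orders. Take $T=1$, $\cC=[-R,R]^m$ and $u=(u',u'')$. The hidden state $x$ starts from the input, the output $y$ starts from zero, and
\begin{align*}
\mathrm dx_t&=b_0(\mathsf z,x_t,u'_t)\dd t+\sigma_0\dd\tilde W_t,\\
\mathrm dy_t&=\beta(\mathsf z,x_t,u''_t)\dd t+\kappa\Big(\mathrm dW_t^0+\sum_{i=1}^mu_{t,i}\dd W_t^i\Big).
\end{align*}
The Brownian motions are independent, $\kappa>0$, and $b_0$ is any fixed $\tanh$ network. The readout $\beta=c_0\tanh(c_1\cdot\mathsf z+c_2\cdot x+c_3)$ is one neuron with parameters $u''=(c_0,\dots,c_3)$. The cost is $J=\frac12\E(y_1-\Gamma)^2$.

No drift depends on $y$, so the $y$-component of $Y_t$ is $y_1-\Gamma$ for all $t$. Hence $\lambda_i=2\chi\kappa^2J$, and $J\ge\kappa^2/2$. Assumption \ref{ass2} and the conditions of (C) hold.

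Fix the $(t,u')$-marginal of $\nu$. This fixes the hidden process, and
\[
J(\nu)=\tfrac12\E\Big(\int\beta(\mathsf z,x_t,u'')\dd\nu-\Gamma\Big)^2+\tfrac{\kappa^2}2\int(1+|u|^2)\dd\nu
\]
is convex along mixtures with that marginal. Let $\varrho$ be a probability measure on the readout parameters with $c_2=0$, and put $f_\varrho(\mathsf z)=\int\beta\dd\varrho$. Apply \eqref{flat} with $\nu'_t$ equal to the product of the $u'$-marginal of $\nu_t$ and $\varrho$. This gives
\[
J_\varepsilon\le\varepsilon+\inf_\varrho\tfrac12\E(f_\varrho(\mathsf z)-\Gamma)^2+\tfrac{\kappa^2}2(1+mR^2).
\]
By universal approximation \cite{Hornik}, the infimum tends to the Bayes risk as $R\to\infty$. Choose $R$, then $\kappa$, then $\tau$. The unchanged algorithms of \cite{ABCS,SSPD}, with a constant learning rate, then come arbitrarily close to the Bayes risk in $O(N)$ steps. The width is fixed and the initialization is arbitrary; it may be zero.
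\end{example}

\begin{example}[Stochastic control with feedback networks]
Here convexity is not available even in $\nu$. Let $b_0,\ell,\Phi\in C_b^3$, with $\Phi$ nonconstant. Let $V^*$ be the infimum, over progressively measurable $\alpha_t\in[-1,1]^p$, of
\[
\E\Big[\int_0^T\big(\ell(X_t)+\tfrac12|\alpha_t|^2\big)\dd t+\Phi(X_T)\Big],\qquad\mathrm dX_t=(b_0(X_t)+\alpha_t)\dd t+\mathrm dW_t.
\]
As in \cite{HE}, use one feedback network $\alpha(x,u_n)$ for each time step. We take a $\tanh$ network with one hidden layer and a componentwise $\tanh$ at the output. Represent the noise by
\[
\sigma(u)=m^{-1/2}(\cos u_1\,I,\ \sin u_1\,I,\ \dots,\ \cos u_m\,I,\ \sin u_m\,I).
\]
Then $a=I$, so this choice changes the gradient estimator but not the control problem. Also $\sigma_{u_i}\sigma_{u_j}^\top=\mathbf 1_{i=j}I/m$, and Assumption \ref{ass2} holds by Remark \ref{rem:nondeg}. We show that
\begin{equation}\label{hjb}
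J_\varepsilon\le V^*+C(\varepsilon+\delta)^{1/2},
\end{equation}
where $C$ is independent of the network and $\delta$ is an approximation error defined below.

Let $\mathsf P_t$ be the heat semigroup. The function $V=V^\nu$ has bounded gradient and satisfies
\[
V(t)=\mathsf P_{T-t}\Phi+\int_t^T\mathsf P_{t'-t}(\bar b\cdot V_x+\bar r)(t')\dd t'.
\]
Here $\bar b$ and $\bar r$ are bounded independently of $\nu$ and of the network. For $|f|\le1$, the function $\nabla\mathsf P_tf$ is bounded by $Ct^{-1/2}$ and has $\frac12$-H\"older seminorm at most $Ct^{-3/4}$. The singular Gronwall inequality therefore bounds $V_x$, and then its $\frac12$-H\"older seminorm in $x$, by a constant $C_0$ independent of $\nu$ and of the network.

Let $\mathcal K$ be the set of maps $\R^p\to[-1,1]^p$ with $\frac12$-H\"older seminorm at most $C_0$, and put
\[
\delta=\sup_{f\in\mathcal K}\ \inf_{u\in\cC}\ \sup_x\frac{|\alpha(x,u)-f(x)|}{1+|x|}.
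\]
By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact for this weighted norm. Universal approximation \cite{Hornik} thus makes $\delta$ arbitrarily small for a sufficiently large network and box, chosen independently of $N$.

Define
\[
e(t,x,\alpha)=\alpha\cdot V_x+\tfrac12|\alpha|^2-\min_{\alpha'\in[-1,1]^p}\big(\alpha'\cdot V_x+\tfrac12|\alpha'|^2\big)\in[0,C],
\]
and let $\bar e(t,x)=\int e(t,x,\alpha(x,u))\,\nu_t(\mathrm du)$. The minimizing $\alpha'$ is the projection of $-V_x(t,x)$ onto the cube, and as a function of $x$ it belongs to $\mathcal K$. Since $e$ is Lipschitz in $\alpha$,
\[
\E\int_0^T\bar e(t,X_t^\nu)\dd t=\cG(\nu)+\int_0^T\min_u\E\,e\big(t,X_t^\nu,\alpha(X_t^\nu,u)\big)\dd t\le\cG(\nu)+C\delta.
\]
Let $X'$ be the state under any admissible control $\alpha'$, and let $J'$ be its cost. It\^o's formula for $V(t,X'_t)$ gives
\[
J(\nu)-J'=\E\int_0^T\big(\bar e(t,X_t')-e(t,X_t',\alpha_t')\big)\dd t\le\E\int_0^T\bar e(t,X'_t)\dd t.
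\]
All drifts are bounded. Girsanov's theorem gives a measure $\mathbb P'$ under which $X'$ has the law of $X^\nu$, with $\|\mathrm d\mathbb P/\mathrm d\mathbb P'\|_{L^2(\mathbb P')}\le C$. By the Cauchy--Schwarz inequality and $0\le\bar e\le C$, the last expectation is at most $C(\cG(\nu)+\delta)^{1/2}$. This proves \eqref{hjb}.

Consequently, for each accuracy there is a network of fixed size for which Algorithm \ref{alg} with rule (N) reaches the value $V^*$ to that accuracy. For all large $N$, it does so in $O(N)$ steps from every initialization.
\end{example}

\begin{example}[A constant learning rate can select the wrong minimum]\label{ex:fail}
Let $p=m=q=1$, $X_0=0$, $b=0$, $\Phi(x)=x$, $r=r(u)$ and $\sigma'>0$. Then $Y\equiv1$, $H=r$ and $A=\chi\sigma'^2$. For $\Psi\equiv\gamma$, equation \eqref{MV} is an ergodic reflected diffusion. Its invariant density is proportional to
\[
\sigma'(u)^{-2}\exp\Big(-\frac2{\chi\gamma}\tilde r(u)\Big),\qquad\text{where }\tilde r'=r'/\sigma'^2.
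\]
Let $r$ be a double well with minima $u_-<u_+$ and $r(u_-)<r(u_+)$. Make $\sigma'$ large on the ascent from $u_-$, and keep it equal to one on most of the descent to $u_+$. Then $u_+$ is the unique minimizer of $\tilde r$.

Let $N\to\infty$, then $s\to\infty$, then $\gamma\to0$. The cost of the unchanged algorithm tends to $Tr(u_+)>J^*$, even if it starts at the global optimum $u\equiv u_-$. Assumption \ref{ass2} holds here and $J-J^*=\cG$, so rule (N) does reach $J^*$ to any accuracy.
\end{example}

\end{document}
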